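# A short proof that locking maximizes fitness in self-designing AIs

Claude

*Autonomous unpublished manuscript*

## Abstract

When AI systems design their own successors, their traits become subject to selection. In Harris's model of this process, fitness converges to its highest reachable value provided that it is bounded and that each program has probability at least $\eta$ of producing a "locked" copy, which thereafter only clones itself. The existing proof compares upper and lower growth exponents across a partition of program space. Here we give a direct proof by a union bound. We rescale fitness to be a survival probability, and ask whether a lineage has locked by half of the elapsed time. This shows that survival at low fitness is exponentially unlikely, while survival itself is not. The same argument allows locking to be intermittent and inexact. A separate short argument shows that mean fitness tends to infinity when reachable fitness is unbounded, answering a question of Harris.

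## 1 Introduction

An AI system that helps to build its successor passes some of its traits on, and systems that receive more resources leave more successors. The resulting evolution has attracted attention both as a safety concern (Hendrycks 2023) and as a subject for mathematical modeling (Harris 2026; Lo and Zhao 2026). A basic question is whether it drives fitness upward.

For populations that reproduce faithfully, the answer is classical: mean fitness never decreases (Fisher 1930), and the population concentrates on its fittest types (see Gorban 2007 for a general treatment). Reliability theory has a parallel result, that under suitable conditions the failure rate of a mixed population approaches that of its strongest component (Block, Mi, and Savits 1993). With mutation, concentration at maximal fitness can be partial or absent (Kingman 1978).

Harris (2026) models self-design as evolution on an infinite tree of programs, in which a child's fitness may be unrelated to its parent's. His main theorem recovers concentration at maximal fitness under a condition called $\eta$-locking. His proof, the only one we know of, defines upper and lower growth exponents for sets of programs and establishes a takeover criterion for them (his Theorem 4.9). It then computes the exponent of a locked ray (Lemma 6.4), and bounds the exponent of everything outside the high-fitness locked rays by a three-case invariant, valid for thresholds close enough to the maximum (Lemma 6.5).

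This paper gives a proof that needs no exponents, takeover criterion, or invariant. Once the maximal fitness is scaled to $1$, the total population decays more slowly than any exponential. So *any* exponentially small bound on the low-fitness population is enough, and a union bound provides one.

We prove three results:

- Under $\eta$-locking with bounded fitness, mean fitness converges to the highest reachable value, the fitness distribution concentrates there, and locked programs take over. These are Theorems 6.6 and 6.7 and Corollary 6.8 of Harris (2026), under the same hypotheses.
- The same proof works if locking is only possible every few generations, and if locked children need not inherit their parent's fitness, provided that locked programs come arbitrarily close to the highest reachable fitness.
- Under $\eta$-locking with unbounded fitness, mean fitness tends to infinity. Harris proved this along a subsequence and left the full limit open.

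The lower bound on population size from a single locked ray is Harris's observation, and we rederive it below. Reading a selection-mutation model as a killed Markov chain conditioned on survival is a standard device (Del Moral 2004; see also Méléard and Villemonais 2012), as is splitting a time interval in half to bound a tail probability. Our contribution is to notice that together they give the whole theorem.

## 2 Formal model

We use the model of Harris (2026). Programs form a countable set $\Omega$ with root $o$. Program $n$ has fitness $f_n\ge 0$, and designs child $m$ with probability $Q_{mn}$, where $\sum_m Q_{mn}=1$. The children of zero-fitness programs play no role and may be left undefined. Harris takes $\Omega$ to be a tree, but we will not use this.

The unnormalized abundances start from a unit mass at $o$ and obey

$$
y_m(t+1)=\sum_n Q_{mn}f_n\,y_n(t).
$$

The total population size, the population share of a set $T\subseteq\Omega$, and the mean fitness are

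$$
Z(t):=\sum_n y_n(t),\qquad
\pi_T(t):=\frac{1}{Z(t)}\sum_{n\in T}y_n(t),\qquad
\langle f(t)\rangle:=\frac{1}{Z(t)}\sum_n f_n\,y_n(t).
$$

A program $n$ is **reachable** if $y_n(s)>0$ for some $s$, and $f^*$ denotes the supremum of the fitnesses of reachable programs. This supremum need not be attained. If $f^*=0$ the population is empty after one step, so we assume $f^*>0$.

**Definition 2.1 ($\eta$-locking).** A **locked ray** is an infinite sequence of programs of equal fitness, each of which designs the next with probability $1$. A program is **locked** if it lies on such a ray, and $\mathcal L$ is the set of locked programs. For $0<\eta\le 1$, the system satisfies **$\eta$-locking** if every program $n$ designs, with probability at least $\eta$, a child that begins a locked ray of fitness $f_n$.

## 3 Convergence with bounded fitness

We follow a single random lineage, treating fitness as its chance of surviving each generation. A lineage that ends at low fitness must have been lucky for a long time: either it avoided locking throughout the first half of its history, or it avoided death at low fitness throughout the second.

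**Theorem 3.1 (Under $\eta$-locking, fitness converges to the highest reachable value; Harris 2026).** *Assume $\eta$-locking and $0<f^*<\infty$. Then as $t\to\infty$:*

1. *$\langle f(t)\rangle\to f^*$;*
2. *for every $\epsilon>0$, the share of programs with $|f_n-f^*|<\epsilon$ tends to $1$;*
3. *$\pi_{\mathcal L}(t)\to 1$.*

*Proof.* Dividing all fitnesses by $f^*$ does not change population shares, so take $f^*=1$. Consider a walker that starts at $o$ and, when at $n$, dies with probability $1-f_n$ and otherwise moves to a child drawn from $Q$. It steps from $n$ to $m$ with probability $Q_{mn}f_n$, so it visits only reachable programs, and $y_n(t)$ is the probability that it is alive and at $n$ at time $t$. Hence

$$
\pi_T(t)=\frac{\mathbb P[\text{alive and in }T\text{ at time }t]}{Z(t)},\qquad Z(t)=\mathbb P[\text{alive at time }t].
$$

*Survival is not exponentially unlikely.* Given $\rho\in(0,1)$, choose $n$ and $s$ with $f_n>\rho$ and $y_n(s)>0$. Counting only the locked ray of $n$,

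$$
Z(t)\ge \eta\,y_n(s)\,f_n^{\,t-s}\qquad(t>s). \tag{1}
$$

Thus $\rho^t/Z(t)\to0$ for every $\rho\in(0,1)$.

*Survival at low fitness is exponentially unlikely.* Each move locks the walker with probability at least $\eta$, and locking is permanent, so

$$
\mathbb P[\text{alive and unlocked at time }t]\le(1-\eta)^t. \tag{2}
$$

Fix $a\in(0,1)$ and put $k=\lfloor t/2\rfloor$. Suppose the walker is alive at time $t$ with fitness at most $a$. Either it was still unlocked at time $k$, or its fitness has been constant since time $k$, in which case it has survived $t-k\ge k$ steps at fitness at most $a$. Therefore

$$
\mathbb P[\text{alive with fitness}\le a\text{ at time }t]\le(1-\eta)^k+a^k. \tag{3}
$$

The bounds (2) and (3) are both $O(\rho^t)$ with $\rho=\sqrt{\max(1-\eta,a)}<1$, so they still tend to $0$ after division by $Z(t)$. This proves claims 3 and 2, respectively. Claim 1 follows from claim 2 because reachable fitness lies in $[0,1]$. $\square$

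## 4 Locking need not be frequent or exact

The proof above used the equality of parent and child fitness only to find one good ray, and used $\eta$ only to obtain some exponential bound. We can therefore separate these two roles.

**Proposition 4.1 (Convergence under intermittent, inexact locking).** *Let $0<f^*<\infty$, scale fitness so that $f^*=1$, and replace $\eta$-locking by the following assumptions:*

- *the fitnesses of reachable locked programs have supremum $1$;*
- *for some $\eta\in(0,1)$ and integer $r\ge1$, the walker started from any reachable program has probability at most $1-\eta$ of being alive and unlocked $r$ steps later.*

*Then all three conclusions of Theorem 3.1 hold.*

*Proof.* By the first assumption we may choose $n$ in (1) to be locked, which gives $Z(t)\ge y_n(s)f_n^{\,t-s}$. Applying the second assumption to successive blocks of $r$ steps replaces the bound in (2) by $(1-\eta)^{\lfloor t/r\rfloor}$, and hence the bound in (3) by $(1-\eta)^{\lfloor k/r\rfloor}+a^k$. These are still exponentially small in $t$, so the proof concludes as before. $\square$

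## 5 Mean fitness diverges when fitness is unbounded

If $f^*=\infty$, fitness cannot be rescaled to a probability, and a substantial share of the population can remain at zero fitness (Harris 2026, Example 6.11). Harris showed that $\limsup\langle f(t)\rangle=\infty$, and asked whether mean fitness can nevertheless keep returning to low values. We show that it cannot. This section is not needed for Theorem 3.1.

We use Harris's set of high-fitness locked programs. The idea is that a high-fitness parent cannot add mass outside this set without adding a proportional amount inside it.

**Theorem 5.1 (Under $\eta$-locking with unbounded fitness, mean fitness tends to infinity).** *Assume $\eta$-locking and $f^*=\infty$, and that $Z(t)<\infty$ for every $t$, so that population shares are defined. For $a>0$, let $H:=\{n\in\mathcal L:f_n>a\}$. Then*

$$
\liminf_{t\to\infty}\pi_H(t)\ge\eta.
$$

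*Consequently $\langle f(t)\rangle\to\infty$.*

*Proof.* Let $h(t)$ and $w(t)$ be the unnormalized masses inside and outside $H$, and let

$$
J(t):=\sum_{n\notin H,\ f_n>a}f_n\,y_n(t)\le Z(t+1)<\infty.
$$

All offspring of programs in $H$ stay in $H$, and at least a fraction $\eta$ of the offspring counted by $J(t)$ enter $H$. The remaining parents have fitness at most $a$. Hence

$$
h(t+1)\ge a\,h(t)+\eta J(t),\qquad
w(t+1)\le a\,w(t)+(1-\eta)J(t).
$$

Put $D(t):=\eta w(t)-(1-\eta)h(t)=\eta Z(t)-h(t)$. The terms in $J(t)$ cancel, leaving $D(t+1)\le aD(t)$. Since $D(0)\le\eta$, we get $D(t)\le\eta a^t$, that is,

$$
\pi_H(t)\ge\eta\left(1-\frac{a^t}{Z(t)}\right).
$$

Choose $n$ and $s$ with $f_n>a$ and $y_n(s)>0$. Inequality (1) holds without any rescaling, because a mass of at least $\eta f_ny_n(s)$ enters the locked ray of $n$ at time $s+1$ and is multiplied by $f_n$ at each later step. So $a^t/Z(t)\to0$, which proves the first claim. Finally, $\langle f(t)\rangle\ge a\,\pi_H(t)$ gives $\liminf\langle f(t)\rangle\ge\eta a$, and $a$ was arbitrary. $\square$

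## 6 Discussion

We have reduced the convergence theorem for self-designing AIs to two facts about a single random lineage: its survival probability decays more slowly than any exponential, and its probability of surviving at low fitness decays exponentially. Harris's results on expected utility and deception (his Section 7) rely on growth exponents only through the convergence theorem, so they too can now be obtained without them.

The union bound is deliberately wasteful. With $f^*=1$ and $a>1-\eta$, the proof of Harris's Lemma 6.5 bounds the low-fitness mass by $a^t$, whereas (3) gives a bound of order $a^{t/2}$. The theorem does not depend on this difference, and giving up the sharper rate is what lets the same proof cover the weaker assumptions of Proposition 4.1.

Combining Theorems 3.1 and 5.1, $\eta$-locking implies $\langle f(t)\rangle\to f^*$ whether $f^*$ is finite or infinite. These results concern fitness values only. We have not addressed Harris's further question of when the population converges to a distribution on infinite rays of the tree.
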